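# Asymptotic Curvature of the Central Path in Degenerate SDP and Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The curvature integral of Kakihara, Ohara and Tsuchiya counts the iterations of the Mizuno-Todd-Ye predictor-corrector (MTY-PC) algorithm in a narrow neighborhood of the central path. We ask how fast it grows as the duality gap $\nu$ tends to zero, and how this growth depends on degeneracy. For a primal and dual strictly feasible SDP, the integral equals $\kappa\log(1/\nu)+O(1)$. The slope $\kappa$ is zero under strict complementarity and at least $2^{1/4}/3$ otherwise, in every dimension. If the eigenvalues of the primal path have orders $\nu^{a_i}$ and $\sigma=4\sum_i a_i(1-a_i)$, we prove
$$c\log(1+\sigma)\le\kappa^4\le\sigma(\sigma+4)/32$$
with an absolute constant $c>0$. Both orders of growth are attained. The logarithmic one occurs in the moment relaxation of $\min x^{2N}$ for even $N$. This SDP has $N-1$ degenerate directions, yet MTY-PC with a fixed opening and exact correctors takes only $\Theta((\log N)^{1/4})$ iterations per digit. Second-order cone programs behave differently: they satisfy $\kappa^4\ge\sigma/25$, and the infimum of their positive slopes is exactly $1/2$.

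**Keywords:** interior-point methods, curvature integrals, strict complementarity, semidefinite programming, second-order cone programs, Blaschke products

## 1 Introduction

Consider the pair of SDP problems in $n\times n$ real symmetric matrices
$$
\begin{array}{lll}
(P)&\min\ C\bullet X&\text{s.t. } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\\
(D)&\max\ b^Ty&\text{s.t. } \sum_i y_iA_i+S=C,\quad S\succeq0.
\end{array}
$$
Throughout, the $A_i$ are linearly independent and both problems are strictly feasible. The central path consists of the feasible pairs with $X(\nu)S(\nu)=\nu I$, $\nu>0$. Writing $A\circ B=(AB+BA)/2$, its curvature integral is
$$
I_{PD}(\nu_f,\nu_i)=\int_{\nu_f}^{\nu_i}h(\nu)^{1/2}\,d\nu,\qquad
h(\nu)=\big\|(X^{-1/2}\dot XX^{-1/2})\circ(S^{-1/2}\dot SS^{-1/2})\big\|_F .
$$

For LP this integral goes back to Sonnevend, Stoer and Zhao [19], and Monteiro and Tsuchiya [14] bounded it over the whole path. Kakihara, Ohara and Tsuchiya [9] introduced the version above. They proved that the MTY-PC algorithm [12] with opening $\beta$ takes asymptotically $I_{PD}/\sqrt\beta$ iterations as $\beta\downarrow0$. Their convergence plots are therefore approximate graphs of $I_{PD}$, and they report instances on which the gap falls at a constant rate. This suggests our question: *which slopes can such a graph keep as $\nu\downarrow0$, and must a more degenerate problem have a larger one?*

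Under strict complementarity the path is analytic at $\nu=0$ [6], and superlinear convergence is possible [11]. Without it, the closest work we know is that of Monteiro and Wright [15] on monotone linear complementarity problems. They obtained a linear rate depending on the number of degenerate indices. For SDP, da Cruz Neto, Ferreira and Monteiro [4] analyzed paths whose degenerate blocks are $O(\sqrt\nu)$. Sremac, Woerdeman and Wolkowicz [20] related eigenvalue decay to singularity degree. Basu and Mohammad-Nezhad [1, 2] bounded the exponents in the Puiseux expansion of the path, and [13] uses such expansions to design higher-order methods. These works do not estimate the curvature integral.

We define the *asymptotic curvature* and the *degeneracy* by
$$
\kappa=\lim_{\nu\downarrow0}\nu\,h(\nu)^{1/2},\qquad \sigma=4\sum_{i=1}^n a_i(1-a_i),
$$
where the eigenvalues of $X(\nu)$ have orders $\nu^{a_i}$. Let $d$ be the number of exponents strictly between $0$ and $1$. Then $\sigma\le d$, with equality when all these exponents are $1/2$. We show that $\kappa$ exists and prove the following.

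- Either strict complementarity holds and $\kappa=0$, or $\kappa\ge2^{1/4}/3>0.396$.
- We have $32\kappa^4\le\sigma^2+2\min\{d,2\sigma\}$, and equality occurs for every $d$.
- We have $\kappa^4\ge c\log(1+\sigma)$. The logarithm is the right order: the moment relaxation of $\min x^{2N}$, with $N$ even, has $\sigma\sim2N/3$ and $\kappa^4=\Theta(\log N)$.
- Second-order cone programs without a strictly complementary solution satisfy $\kappa^4\ge\sigma/25$ and $\kappa>1/2$. The constant $1/2$ is best possible.

Thus, at a given asymptotic curvature, an SDP can be exponentially more degenerate, as measured by $\sigma$, than any second-order cone program.

Section 2 collects facts about the central path and relates $\kappa$ to the convergence ratio of MTY-PC. Section 3 proves the general bounds, and Section 4 gives the extremal instances. Section 5 treats second-order cone programs. Section 6 concludes.

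## 2 The Central Path and the MTY-PC Algorithm

We write $A\bullet B=\operatorname{Tr}(A^TB)$, and $\|\cdot\|$ is the Frobenius norm.

The central path is analytic and semialgebraic, and it converges to a maximally complementary optimal pair $(X^*,S^*)$ [5, 7]. Germs at $0^+$ of continuous semialgebraic functions form a real closed field and have Puiseux expansions [3]. By the spectral theorem over this field, for small $\nu$ we can write
$$
X(\nu)=O(\nu)\Lambda(\nu)O(\nu)^T,\qquad \Lambda=\operatorname{diag}(\lambda_i),\qquad \lambda_i\sim c_i\nu^{a_i}, \tag{1}
$$
with $O$ orthogonal and both factors smooth and semialgebraic. Differentiating the expansions gives $\nu\dot\lambda_i/\lambda_i\to a_i$ and $\nu\dot O\to0$.

Since $X$ and $S=\nu X^{-1}$ stay bounded, $a_i\in[0,1]$ and $d=n-\operatorname{rank}X^*-\operatorname{rank}S^*$. Hence strict complementarity is equivalent to $d=0$, and also to $\sigma=0$.

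**Lemma 2.1.** *Let $X(\nu)\succ0$, $\nu>0$, be a smooth curve and let $S=\nu X^{-1}$. Write $X=GG^T$ with $G$ square, and put $P=\nu G^{-1}\dot XG^{-T}$. Then $G^T\dot SG=I-P$. The curve is the central path of some SDP if and only if*
$$
\dot X(\nu')\bullet\dot S(\nu)=0\quad\text{for all }\nu,\nu'>0. \tag{2}
$$
*In that case $\operatorname{Tr}(P-P^2)=0$, $\|P\|\le\sqrt n$ and $\nu^2h(\nu)=\|P-P^2\|$.*

*Proof.* The first claim follows from $\dot S=X^{-1}-\nu X^{-1}\dot XX^{-1}$. Primal and dual feasibility imply (2). Conversely, given (2), take the $A_i$ to be a basis of the orthogonal complement of all the $\dot X(\nu')$, and set $b_i=A_i\bullet X(1)$ and $C=S(1)$.

With $\nu'=\nu$, (2) reads $P\bullet(I-P)=0$, so $\|P\|^2+\|I-P\|^2=n$. For $G=X^{1/2}$ we have $\nu S^{-1/2}\dot SS^{-1/2}=I-P$, which gives the formula for $h$. Another choice of $G$ changes $P$ by an orthogonal similarity. □

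Fix $\beta\in(0,1)$. The neighborhood $\mathcal N(\beta)$ consists of the feasible pairs with $\|X^{1/2}SX^{1/2}-\mu I\|\le\beta\mu$, where $\mu=X\bullet S/n$. We consider the idealized algorithm of [9], whose correctors are exact.

**Idealized MTY-PC Algorithm.** From the central point with parameter $\nu_k$:

1. Move in the direction $-\nu_k(\dot X,\dot S)$ as far as $\mathcal N(\beta)$ allows.
2. Return to the central point with the same normalized duality gap $\nu_{k+1}$.

**Proposition 2.2.** *Suppose $\nu h(\nu)^{1/2}\to\kappa>0$. Then the idealized algorithm converges Q-linearly, with*
$$
\lim_{k\to\infty}\log\frac{\nu_k}{\nu_{k+1}}=2\operatorname{arsinh}\frac{\sqrt\beta}{2\kappa}. \tag{3}
$$
*If $\nu^2h(\nu)$ is constant, the equality holds at every step.*

*Proof.* At step length $\alpha$, the predictor point is
$$
\big(G(I-\alpha P)G^T,\ \nu G^{-T}(I-\alpha(I-P))G^{-1}\big).
$$
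The product of these matrices is similar to $\nu[(1-\alpha)I+\alpha^2(P-P^2)]$. So the new gap is $(1-\alpha)\nu$, and the step length is determined by
$$
\alpha^2\nu^2h(\nu)=\beta(1-\alpha).
$$
For shorter steps the product is nonsingular, so both matrices remain positive definite.

If $h(\nu)=0$, the predictor segment is itself central, which forces $\kappa=0$. Hence $\alpha<1$ at every step. Since $\nu^2h$ is bounded, $\nu_k\to0$. Finally, with $r=1-\alpha$ the step equation becomes $(r^{-1/2}-r^{1/2})^2=\beta/(\nu^2h)$, which gives (3). □

## 3 Asymptotic Curvature and Degeneracy in SDP

This section proves the general bounds, which are collected in Theorem 3.6. We first show in Theorem 3.1 that the end of every central path is governed by a single, generally nonsymmetric, matrix. Trace identities for this matrix give the universal lower bound and the upper bound in Theorem 3.2. A determinant estimate then gives the logarithmic bound in Theorem 3.5.

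**Definition 3.1.** A real $n\times n$ matrix $M$ is a *generator* if it is diagonalizable with eigenvalues $u_1,\dots,u_n\in[-1,1]$, and $f(s)=\|e^{sM}\|^2$ satisfies $f''=4f$. We write $M=U+K$ with $U$ symmetric and $K$ skew-symmetric.

**Theorem 3.1.** *For every SDP as in Section 1, $\kappa$ exists, and there is a generator with*
$$
u_i=2a_i-1,\qquad 4\kappa^2=\|I-U^2\|. \tag{4}
$$
*Conversely, every generator satisfies (4) for some SDP on whose central path $\nu^2h(\nu)$ is constant.*

*Proof.* Take $G=O\Lambda^{1/2}$ from (1) and put $B(\nu)=\nu G^{-1}\dot G$. Then $P=B+B^T$ and
$$
B_{ii}=\frac{\nu\dot\lambda_i}{2\lambda_i}\to\frac{a_i}2,\qquad
B_{ij}=(\nu O^T\dot O)_{ij}\sqrt{\lambda_j/\lambda_i}\quad(i\ne j).
$$
If $i\ne j$ and $a_j\ge a_i$, then $B_{ij}\to0$. If $a_j<a_i$, then $B_{ij}=P_{ij}-B_{ji}$ is bounded by Lemma 2.1, and it converges because it is semialgebraic. Thus $B(\nu)$ has a limit, which we write as $(I+M)/4$. After the indices are sorted by exponent, $M$ is block triangular with distinct scalar diagonal blocks. It is therefore diagonalizable, with eigenvalues $2a_i-1$.

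The next two conclusions use only that $X=GG^T$ and $\nu G^{-1}\dot G\to(I+M)/4$. First, $P\to(I+U)/2$, so $\nu^2h\to\|I-U^2\|/4$.

Second, $f''=4f$. To see this, note that $\Theta_\nu(s)=G(\nu)^{-1}G(e^{4s}\nu)$ solves $\Theta_\nu'=4\Theta_\nu B(e^{4s}\nu)$ with $\Theta_\nu(0)=I$. Hence $\Theta_\nu(s)\to e^se^{sM}$ as $\nu\downarrow0$. Relation (2) says that
$$
\operatorname{Tr}\big[\Theta_\nu(s)P(e^{4s}\nu)\Theta_\nu(s)^T(I-P(\nu))\big]=0,
$$
and in the limit
$$
\operatorname{Tr}\big[e^{sM}(I+U)e^{sM^T}(I-U)\big]=0. \tag{5}
$$
Differentiation of $f$ gives
$$
f'=2\operatorname{Tr}(e^{sM}Ue^{sM^T})=2\operatorname{Tr}(e^{sM}e^{sM^T}U),\qquad
f''=4\operatorname{Tr}(e^{sM}Ue^{sM^T}U). \tag{6}
$$
So the left side of (5) equals $f-f''/4$.

For the converse, take $G=\nu^{(I+M)/4}$ and $X=GG^T$. Then $B$ and $P$ are constant, and (5) is equivalent to (2). Lemma 2.1 shows that $X$ is a central path. Since $M$ is diagonalizable, the singular values of $G$ have orders $\nu^{(1+u_i)/4}$. □

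**Theorem 3.2.** *We have $16\kappa^4\le\sigma^2/2+\min\{d,2\sigma\}$. If $d\ge1$, then $\kappa\ge2^{1/4}/3$.*

The proof rests on two lemmas. For a generator, define the symmetric matrices
$$
Z=I-U^2,\qquad W=\tfrac12(KU-UK),\qquad H=-K^2,
$$
and the skew-symmetric matrix $V=UK+KU$. Put
$$
z=\|Z\|=4\kappa^2,\qquad \sigma_2=\sum_i(1-u_i^2)^2 .
$$
By (4), $\sigma=\sum_i(1-u_i^2)$. We also have
$$
MU+UM^T=2(U^2+W),\qquad M^TU+UM=2(U^2-W). \tag{7}
$$

**Lemma 3.3.** *Every generator satisfies*
$$
\operatorname{Tr}Z=\operatorname{Tr}W=Z\bullet W=0,\qquad \|W\|=z,\qquad\|K\|^2=\sigma, \tag{8}
$$
$$
5z^2=4\sigma+\sigma_2-6\,Z\bullet H-\|H\|^2, \tag{9}
$$
$$
z^2=2\sigma-\sigma_2+\|H\|^2-\tfrac32\|V\|^2. \tag{10}
$$

*Proof.* Being a commutator with $U$, the matrix $W$ is orthogonal to every polynomial in $U$. From $f''(0)=4n$ and (6) we get $\operatorname{Tr}U^2=n$. Hence $\operatorname{Tr}Z=0$ and $\sum u_i^2=\operatorname{Tr}M^2=n-\|K\|^2$.

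Differentiating (6) twice more and using (7),
$$
16n=f^{(4)}(0)=16\,(U^2+W)\bullet(U^2-W).
$$
Thus $\|W\|^2=\operatorname{Tr}U^4-n=z^2$, which completes (8).

Since $I-M^2=(Z+H)-V$, we have
$$
\sigma_2=\operatorname{Tr}(I-M^2)^2=\|Z+H\|^2-\|V\|^2.
$$
The parallelogram law for $UK$ and $KU$ gives
$$
\|V\|^2+4z^2=4\,U^2\bullet H=4\sigma-4\,Z\bullet H.
$$
Eliminating $\|V\|^2$ from these two equations gives (9). Eliminating $Z\bullet H$ gives (10). □

The next proof begins with the midpoint argument used by Reznick [17] for sums of squares.

**Lemma 3.4.** *Let $d\ge1$.*

*(i) Both $1$ and $-1$ are eigenvalues of $M$, and some eigenvalue has modulus at most $1/3$.*

*(ii) If some eigenvalue lies outside $\{-1,0,1\}$, then the sum of $1-u^2$ over the distinct eigenvalues is at least $7/4$.*

*(iii) If all eigenvalues lie in $\{-1,0,1\}$, then $z^2=d+\|H\|^2>d$.*

*Proof.* Let $\Pi_u$ be the spectral projections of $M$. Then
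$$
f(s)=\sum_{u,u'}(\Pi_u\bullet\Pi_{u'})\,e^{(u+u')s},
$$
and only $e^{\pm2s}$ can have a nonzero total coefficient. For an eigenvalue $u\in(-1,1)$, the coefficient of $e^{2us}$ contains the positive term $\|\Pi_u\|^2$. Hence $u$ is the midpoint of two distinct eigenvalues. In particular, the extreme eigenvalues are $\pm1$.

Suppose $0$ is not an eigenvalue, and let $-p<0<q$ be the eigenvalues nearest to it. At least one of $p,q$ is less than $1$. If $q<1$, the midpoint property gives $2q\le1-p$, which forces $p<1$. The same holds with the roles exchanged. So both $2q\le1-p$ and $2p\le1-q$ hold. These imply $p+q\le2/3$ and $p^2+q^2\le1/4$, proving (i) and (ii) in this case.

Suppose $0$ is an eigenvalue. Then (i) is clear. If there is an eigenvalue in $(0,1)$, the midpoint property shows that the smallest one is at most $1/2$. The interval $(-1,0)$ is treated in the same way. This proves (ii).

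In case (iii), the coefficients of $e^{\pm s}$ give $\Pi_0\bullet\Pi_{\pm1}=0$. Hence $\|\Pi_0\|^2=\Pi_0\bullet I=\operatorname{Tr}\Pi_0^2$, so $\Pi_0$ is symmetric. Then $M^2=I-\Pi_0$ is symmetric and $V=0$. Now apply (10) with $\sigma=\sigma_2=d$, and note that $\operatorname{Tr}H=\sigma>0$. □

*Proof of Theorem 3.2.* The nonzero singular values of $K$ occur in equal pairs, so $\|H\|^2\le\|K\|^4/2=\sigma^2/2$. Also,
$$
2\sigma-\sigma_2=\sum_i(1-u_i^4)\le\min\{d,2\sigma\}.
$$
The upper bound follows from (10).

For the lower bound, choose a real unit vector $v$ with $Mv=uv$ and $|u|\le1/3$. Then $v^TUv=u$, and (7) gives $v^T(U^2-W)v=u^2$. By (8),
$$
\tfrac89\le1-u^2=v^T(Z+W)v\le\|Z+W\|=\sqrt2\,z=4\sqrt2\,\kappa^2 .\qquad\square
$$

That argument uses a single eigenvalue. To use all of them, we estimate a regularized determinant, a standard tool in perturbation theory [18]. Because $M$ has real spectrum, this determinant has no zeros in a half-strip, so Harnack's inequality applies to its logarithm.

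**Theorem 3.5.** *For every $\eta\in(0,1)$,*
$$
\sigma\le\frac{640\,\kappa^4}{(1-\eta)^2}\exp\!\Big(\frac{10\pi^2\kappa^4}{\eta^3}\Big). \tag{11}
$$

*Proof.* By Theorem 3.2 we may assume $\kappa>0$. Put $Y=Z+2W$ and $\tau=\|Y\|$. By (8), $\operatorname{Tr}Y=0$ and $\tau^2=5z^2=80\kappa^4$.

Let $k_1,\dots,k_n$ be the eigenvalues of the Hermitian matrix $iK$. They are symmetric about $0$, and $\sum k_j^2=\sigma$. For $|\operatorname{Im}\omega|<1$, set
$$
R(\omega)=\big(I+(\omega I+iK)^2\big)^{-1}.
$$
Direct multiplication gives $(M^T+i\omega I)(M-i\omega I)=R(\omega)^{-1}-Y$. Therefore
$$
F(\omega):=\det(I-RY)\,e^{\operatorname{Tr}(RY)}
=e^{\operatorname{Tr}(RY)}\prod_{j}\frac{\omega^2+u_j^2}{1+(\omega+k_j)^2}. \tag{12}
$$
This function is holomorphic and has no zeros in
$$
\Omega=\{\omega:\operatorname{Re}\omega>0,\ |\operatorname{Im}\omega|<\eta\}.
$$

*i) A positive harmonic function.* On $\Omega$, the normal matrix $R$ has operator norm at most $1/(1-\eta)$. Apply $|(1-t)e^t|\le e^{|t|^2/2}$ to the eigenvalues $t$ of $RY$. By Schur's inequality,
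$$
\log|F|\le\tfrac12\|RY\|^2\le\gamma/2,\qquad \gamma:=\tau^2/(1-\eta)^2.
$$
Hence $\Phi=\gamma-\log|F|$ is positive and harmonic on $\Omega$.

*ii) A lower bound at $\omega=1$.* Pairing $k$ with $-k$ and using
$$
\big(1+(1+k)^2\big)\big(1+(1-k)^2\big)=4+k^4,
$$
we see that the denominator in (12) is at least $2^n$. Next, $\sum_j\log\frac2{1+u_j^2}\ge\sigma/2$. Finally, $t\mapsto1/(1+t^2)$ is $1$-Lipschitz and $\operatorname{Tr}Y=0$, so
$$
|\operatorname{Tr}(R(1)Y)|=\big|\operatorname{Tr}\big((R(1)-\tfrac12I)Y\big)\big|\le\tau\sqrt\sigma .
$$
Together these give
$$
\Phi(1)\ge\tau^2+\sigma/2-\tau\sqrt\sigma\ge\sigma/4. \tag{13}
$$

*iii) An upper bound at another point.* For real $\omega$, let $T(\omega)=R^{1/2}YR^{1/2}$. This matrix is Hermitian and similar to $RY$, and $\|T\|\le\tau$. In an orthonormal eigenbasis of $iK$,
$$
\|T(\omega)\|^2=\sum_{j,l}\frac{|Y_{jl}|^2}{(1+(\omega+k_j)^2)(1+(\omega+k_l)^2)} .
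$$
By Cauchy-Schwarz, its integral over $\mathbb R$ is at most $\pi\tau^2/2$. Since $K$ and $Y$ are real, $T(-\omega)=\overline{T(\omega)}$, so the integral over $(0,\infty)$ is at most $\pi\tau^2/4$.

Hence there is $\omega_0\in[1,\,1+\pi\tau^2/(4\eta^2)]$ with $\|T(\omega_0)\|\le\eta$. For real $|t|\le\eta$ we have $-\log(1-t)-t\le t^2/(2(1-\eta))$. Summing over the eigenvalues of $T(\omega_0)$ gives
$$
\Phi(\omega_0)\le\gamma+\frac{\tau^2}{2(1-\eta)}\le\frac32\gamma. \tag{14}
$$

*iv) Comparison of the two points.* The map $\omega\mapsto\sinh(\pi\omega/2\eta)$ takes $\Omega$ conformally onto the right half-plane. Harnack's inequality in the half-plane yields
$$
\frac{\Phi(1)}{\Phi(\omega_0)}\le\frac{\sinh(\pi\omega_0/2\eta)}{\sinh(\pi/2\eta)}
\le\coth(\pi/2)\,e^{\pi(\omega_0-1)/2\eta}\le\frac43\,e^{\pi^2\tau^2/(8\eta^3)}.
$$
With (13) and (14), this gives $\sigma\le8\gamma\, e^{\pi^2\tau^2/(8\eta^3)}$, which is (11). □

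We can now assemble the main theorem of this section.

**Theorem 3.6.** *Let $(P)$ and $(D)$ be strictly feasible. For fixed $\nu_i>0$,*
$$
I_{PD}(\nu,\nu_i)=\kappa\log(1/\nu)+O(1)\qquad(\nu\downarrow0),
$$
*where the $O(1)$ term depends on the instance. If a strictly complementary solution exists, then $\kappa=0$. Otherwise $\kappa\ge2^{1/4}/3$ and*
$$
c\log(1+\sigma)\le\kappa^4\le\frac{\sigma^2+2\min\{d,2\sigma\}}{32} \tag{15}
$$
*with an absolute constant $c>0$. Moreover, $\kappa^4\ge\big(\frac1{10\pi^2}-o(1)\big)\log\sigma$ as $\sigma\to\infty$, uniformly over all instances.*

*Proof.* The function $\nu h^{1/2}$ is semialgebraic, so it equals $\kappa+O(\nu^\epsilon)$ for some $\epsilon>0$. Integration gives the first statement. The dichotomy and the upper bound follow from Theorem 3.2.

With $\eta=1/2$, (11) gives $1+\sigma\le\exp\big((2560+80\pi^2)\kappa^4\big)$, which is the lower bound in (15). For the last statement, let $\sigma\to\infty$ in (11) and then let $\eta\uparrow1$. □

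**Remark 3.1.** By Proposition 2.2, the limiting ratio $r$ of successive gaps satisfies $r+1/r=2+\beta/\kappa^2$. For $\beta\le1/2$, the idealized algorithm therefore has $r>1/5$ on every SDP without a strictly complementary solution.

## 4 Extremal Instances in SDP

We now show that both sides of (15) have the right order. In all the instances of this section $\nu^2h$ is constant, so $I_{PD}(\nu_f,\nu_i)=\kappa\log(\nu_i/\nu_f)$ holds exactly.

**Example 4.1.** For $d,k\ge1$, let $M$ be the direct sum of the $d\times d$ zero matrix and $k$ copies of
$$
\begin{pmatrix}1&t\\0&-1\end{pmatrix},\qquad t^2=2d/k .
$$
Then $f(s)=d+k(2\cosh2s+t^2\sinh^2s)=(d+2k)\cosh2s$, so $M$ is a generator with $\sigma=d$. Each $2\times2$ block of $H$ is $(t^2/4)I$. Lemma 3.4(iii) gives
$$
16\kappa^4=d+\frac{d^2}{2k}. \tag{16}
$$
For $k=1$, the upper bound in (15) is an equality. Lemma 3.4(i) shows that $d\le n-2$ whenever $d\ge1$. Hence the largest asymptotic curvature of an SDP of order $n\ge3$ is exactly $(n(n-2)/32)^{1/4}$.

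For the lower bound we use the moment relaxation of $\min_{x\in\mathbb R}x^{2N}$:
$$
(P_N)\qquad \min\ \xi_{2N}\quad\text{s.t.}\quad X=(\xi_{j+k})_{j,k=0}^N\succeq0,\quad\xi_0=1 .
$$
Put $v(x)=(1,x,\dots,x^N)^T$. A matrix $S\succeq0$ is a feasible dual slack exactly when $v(x)^TSv(x)-x^{2N}$ is constant.

**Theorem 4.1.** *Let $N\ge2$ be even. Then $(P_N)$ and its dual are strictly feasible, $d=N-1$, $\sigma=2(N^2-1)/(3N)$, and $\nu^2h(\nu)$ is constant. As $N\to\infty$,*
$$
\Big(\frac1{10\pi^2}-o(1)\Big)\log N\le\kappa^4\le\Big(\frac1{3\pi^2}+o(1)\Big)\log N .
$$
*For fixed $\beta$, the idealized MTY-PC algorithm therefore reduces the gap tenfold in $\Theta((\log N)^{1/4})$ iterations, from any central point.*

A central point of $(P_N)$ is a moment matrix whose inverse represents a prescribed polynomial. This correspondence is due to Nesterov [16], and Lasserre [10] interprets it through Christoffel functions. We need a representing measure whose derivatives can be estimated. The following lemma supplies it and is proved at the end of the section.

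**Lemma 4.2.** *Let $N\ge2$ be even and $\phi=\pi/(2N)$. There are angles $0<\theta_0<\dots<\theta_N<\pi$ with*
$$
\theta_{N-k}=\pi-\theta_k,\qquad\theta_0\ge c_0\phi,\qquad\theta_k>(2k-1)\phi\quad(k\ge1), \tag{17}
$$
*where $c_0>0$ is absolute, such that the following holds. With $\zeta_k=e^{i\theta_k}$ and $E(x)=\prod_k(x-\zeta_k)$, the function*
$$
|E(x)|^2\sum_{k=0}^N\frac{\sin\theta_k}{|x-\zeta_k|^2},\qquad x\in\mathbb R,
$$
*is a constant multiple of $1+x^{2N}$.*

*Proof of Theorem 4.1.*

*i) The central path.* Let $\mu$ be the probability measure on $\mathbb R$ proportional to $|E(x)|^{-2}dx$. It is even, and $\Gamma=\int vv^Td\mu$ is a positive definite Hankel matrix.

The Takenaka-Malmquist functions
$$
\sqrt{\frac{\sin\theta_k}{\pi}}\ \frac1{x-\bar\zeta_k}\prod_{l<k}\frac{x-\zeta_l}{x-\bar\zeta_l},\qquad k=0,\dots,N,
$$
are orthonormal in $L^2(\mathbb R)$, by the residue theorem. Multiplied by $\prod_l(x-\bar\zeta_l)$ and a common constant, they form an orthonormal basis of the polynomials of degree at most $N$ in $L^2(\mu)$. The squared moduli of any such basis sum to $v^T\Gamma^{-1}v$. Hence, by Lemma 4.2,
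$$
v^T\Gamma^{-1}v\;d\mu=\frac1\pi\sum_k\frac{\sin\theta_k}{|x-\zeta_k|^2}\,dx,\qquad
v^T\Gamma^{-1}v=c_1(1+x^{2N}) \tag{18}
$$
for some $c_1>0$ depending on $N$.

Put $G(\nu)=\operatorname{diag}\big((c_1\nu)^{j/(2N)}\big)_{j=0}^N\,\Gamma^{1/2}$ and $X=GG^T$. Then $X$ is Hankel, $X_{00}=1$, and $\nu\,v^TX^{-1}v=x^{2N}+c_1\nu$. So $X(\nu)$ is the central path. Its exponents are $a_j=j/N$, which gives the stated values of $d$ and $\sigma$. The lower bound on $\kappa$ follows from Theorem 3.6.

Furthermore, $\nu G^{-1}\dot G=(I+M)/4$ is constant, with
$$
M=\Gamma^{-1/2}\operatorname{diag}(2j/N-1)\,\Gamma^{1/2}.
$$
By the proof of Theorem 3.1, $M$ is a generator satisfying (4), and $\nu^2h$ is constant.

*ii) Reduction to a scalar integral.* Let $p_{jk}=(j+k)/N-1\in[-1,1]$. From $2U=M+M^T$ and the first identity in (7),
$$
U=\Gamma^{-1/2}(p_{jk}\Gamma_{jk})\Gamma^{-1/2},\qquad
Z-W=\Gamma^{-1/2}\big((1-p_{jk}^2)\Gamma_{jk}\big)\Gamma^{-1/2}. \tag{19}
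$$
Substitute $|x|=e^{t/N}$. On each half-line, the measure in (18) becomes $\frac12\rho(t)\,dt$, where
$$
\rho=\sum_k\rho_k,\qquad\rho_k(t)=\frac{\sin\theta_k}{\pi N\,(\cosh(t/N)-\cos\theta_k)},\qquad\int_{\mathbb R}\rho_k\,dt\le2 .
$$
Put $w=\rho/\cosh t$. For even $j+k$, (18) gives
$$
\Gamma_{jk}=\frac1{2c_1}\int_{\mathbb R} e^{p_{jk}t}w(t)\,dt.
$$
We integrate by parts twice. The boundary terms vanish because $\rho$ and $\rho'$ decay exponentially. The result is
$$
(1-p_{jk}^2)\Gamma_{jk}=\int x^{j+k}\psi\,d\mu,\qquad
\psi=1-\frac{w''}w=\frac2{\cosh^2t}+2\tanh t\,\frac{\rho'}\rho-\frac{\rho''}\rho ,
$$
where $\psi$ is regarded as an even function of $x$. For odd $j+k$, both sides of the first equation vanish.

By (19), $Z-W=\int\psi\,qq^Td\mu$, where the components of $q=\Gamma^{-1/2}v$ are orthonormal in $L^2(\mu)$. Bessel's inequality and (8) give
$$
32\kappa^4=\|Z-W\|^2\le\sum_j\int\psi^2q_j^2\,d\mu=\int_{\mathbb R}\psi^2\rho\,dt . \tag{20}
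$$

*iii) The estimate.* By (17),
$$
\rho(t)\le\rho(0)=\frac1{\pi N}\sum_k\cot\frac{\theta_k}2\le\frac2{\pi N}\sum_k\frac1{\theta_k}\le\frac2{\pi^2}\log N+O(1).
$$
Since $\int4\cosh^{-4}t\,dt=16/3$, the first term of $\psi$ has squared norm at most $\frac{32}{3\pi^2}\log N+O(1)$ in $L^2(\rho\,dt)$.

For the other terms, put $g_k(t)=\cosh(t/N)-\cos\theta_k$ and
$$
\ell_k=\frac2{N^2(1-\cos\theta_k)}\le\Big(\frac{2\phi}{\theta_k}\Big)^2.
$$
By (17), $\sum_k\ell_k=O(1)$. Both $(g_k'/g_k)^2$ and $g_k''/g_k$ are nonnegative and at most
$$
\frac{\cosh(t/N)+1}{N^2g_k(t)}\le\ell_k.
$$
Therefore $(\rho_k'/\rho_k)^2\le\ell_k$ and $|\rho_k''/\rho_k|\le2\ell_k$. By Cauchy-Schwarz,
$$
\int\frac{\rho'^2}\rho\le\sum_k\int\frac{\rho_k'^2}{\rho_k}\le2\sum_k\ell_k,\qquad
\int\frac{\rho''^2}\rho\le\sum_k\int\frac{\rho_k''^2}{\rho_k}\le8\sum_k\ell_k^2 .
$$
Both bounds are $O(1)$. The triangle inequality in (20) now gives
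$$
\sqrt{32}\,\kappa^2\le\Big(\frac{32}{3\pi^2}\log N\Big)^{1/2}+O(1),
$$
which is the upper bound. The iteration count follows from Proposition 2.2. □

It remains to prove Lemma 4.2. A Blaschke product on the upper half-plane is a unimodular multiple of $E/E^*$, where $E$ is monic with all its zeros in the open half-plane and $E^*(x)=\overline{E(\bar x)}$. We use the following theorem of Heins [8].

*Any $N$ points of the open upper half-plane are the critical points there of a Blaschke product of degree $N+1$. This product is unique up to postcomposition with an automorphism of the unit disc.*

*Proof of Lemma 4.2.* Let $\phi_j=(2j-1)\phi$ for $j=1,\dots,N$. Take $\mathcal B=E/E^*$ with critical points $e^{i\phi_j}$, normalized by $\mathcal B(i)=0$.

The numerator $E'E^*-E(E^*)'$ of $\mathcal B'$ has degree at most $2N$. On the real line it equals
$$
2i\,|E(x)|^2\sum_{E(\zeta)=0}\frac{\operatorname{Im}\zeta}{|x-\zeta|^2}.
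$$
It is thus $i$ times a real polynomial, and it vanishes at all the points $e^{\pm i\phi_j}$. So it is a nonzero multiple of $1+x^{2N}$. We must show that the zeros of $E$ lie on the unit circle and satisfy (17).

By uniqueness, $\overline{\mathcal B(-\bar x)}$ and $\overline{\mathcal B(1/\bar x)}$ are unimodular multiples of $\mathcal B(x)$. The first symmetry shows that the zeros of $E$ are invariant under $\zeta\mapsto-\bar\zeta$. The second shows that some constant unimodular multiple $\chi(\theta)$ of $\mathcal B(e^{i\theta})$ is real on $[0,\pi]$.

We have $|\chi'(\theta)|=g(\theta)|\cos N\theta|$, where $g$ is a positive multiple of $|E^*(e^{i\theta})|^{-2}$. Since $\chi$ is analytic, we may choose its sign so that $\chi'=g\cos N\theta$.

The function $g$ is strictly decreasing on $[0,\pi/2]$. Indeed, by the first symmetry, $|E^*(e^{i\theta})|^4$ is the product over the zeros $\zeta=re^{i\alpha}$ of
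$$
|e^{i\theta}-\bar\zeta|^2|e^{i\theta}+\zeta|^2=(1+r^2)^2+4r(1+r^2)\sin\alpha\sin\theta+4r^2(\sin^2\theta-\cos^2\alpha),
$$
and each factor increases with $\sin\theta$.

Since $\chi(\pi/2)=0$, for $1\le j\le N/2$ we have
$$
\chi(\phi_j)=-\int_{\phi_j}^{\pi/2}g(\theta)\cos N\theta\,d\theta .
$$
Splitting the integral at the zeros of $\cos N\theta$ gives an alternating sum whose terms strictly decrease in modulus. Hence $\chi(\phi_j)$ has sign $(-1)^{j+1}$. Also $|\chi(0)|=1$ and $\chi(0)<\chi(\phi_1)<1$, so $\chi(0)=-1$.

Thus $\chi$ has a zero $\theta_0\in(0,\phi_1)$ and zeros $\theta_j\in(\phi_j,\phi_{j+1})$ for $1\le j<N/2$. Together with $\pi/2$ and their reflections $\pi-\theta_j$, they account for all $N+1$ zeros of $E$. This proves (17) except for the bound on $\theta_0$.

For that bound, logarithmic differentiation gives
$$
\frac{\chi'(\theta)}{\chi(\theta)}=\sum_k\frac{\sin\theta_k}{\cos\theta_k-\cos\theta}.
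$$
At $\theta=\phi$ the sum vanishes, and only the term $k=0$ is positive. Since $\theta_1<3\phi$,
$$
\frac{\sin\theta_0}{\cos\theta_0-\cos\phi}\ge\frac{\sin\theta_1}{\cos\phi-\cos\theta_1}\ge\cot\frac{\theta_1}2\ge\cot\frac{3\phi}2 .
$$
So either $\theta_0\ge\phi/2$ or $\theta_0\ge(\cos\frac\phi2-\cos\phi)\cot\frac{3\phi}2$. As $0<\phi\le\pi/4$, both quantities are at least $c_0\phi$ for an absolute $c_0>0$. □

## 5 Notes on Second-Order Cone Programs

In this section the cone is a product of half-lines and Lorentz cones of arbitrary dimensions. We use its Euclidean Jordan algebra with the trace inner product, so $\|x\|^2$ is the sum of the squared spectral values. The central path satisfies $x\circ s=\nu e$, and the curvature of [9] is
$$
h(\nu)=\|Q_{x^{-1/2}}\dot x\circ Q_{s^{-1/2}}\dot s\|,
$$
where $Q$ is the quadratic representation. We define $\kappa$ as before, and define $a_i$, $d$ and $\sigma$ from the spectral values of $x(\nu)$.

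**Theorem 5.1.** *For a primal and dual strictly feasible second-order cone program, $\kappa$ exists and $\kappa^4\ge\sigma/25$. If there is no strictly complementary solution, then $\kappa>1/2$, and no larger constant is valid for all such programs.*

*Proof.* We first embed the path in an SDP by the standard Clifford representation. Choose sufficiently many, and at least two, anticommuting real symmetric matrices $\gamma_j$ with $\gamma_j^2=I$. Let $2r$ be their common order. Map each Lorentz block $(x_0,\bar x)$ to $x_0I+\sum_j\bar x_j\gamma_j$, and each scalar block $x$ to $xI_r$.

This map preserves Jordan products and repeats each spectral value $r$ times. By Lemma 2.1, the image of $x(\nu)$ is the central path of an SDP. Its values of $\kappa^4$, $\sigma$ and $d$ are $r$ times the original ones. So it suffices to prove $\kappa^4\ge\sigma/25$ for that SDP.

Carry out the construction of Theorem 3.1 block by block. We claim that each block $H_b$ of $H$ is a scalar matrix $t_bI$.

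For a half-line, $H_b=0$. For a Lorentz block, $M_b$ is diagonalizable with two eigenvalues, possibly equal, each repeated $r$ times. So its traceless part $M_0$ has a scalar square. The block $P_b(\nu)$ is orthogonally similar to the image of $\nu Q_{x^{-1/2}}\dot x$, so its traceless part also has a scalar square. In the limit, the same holds for the traceless part $U_0$ of $U_b$. The symmetric part of $M_0^2$ is $U_0^2-H_b$, which proves the claim.

Let $n_b$ be the order of the block, and let $w_b$ be the mean of $1-u^2$ over its eigenvalues. Then $\operatorname{Tr}Z_b=n_b(w_b-t_b)$, and
$$
6\,Z_b\bullet H_b+\|H_b\|^2=n_b(6t_bw_b-5t_b^2)\le\tfrac95n_bw_b^2 .
$$
By convexity, $\sum_bn_bw_b^2\le\sigma_2$. Identity (9) now gives
$$
80\kappa^4=5z^2\ge4\sigma-\tfrac45\sigma_2\ge\tfrac{16}5\sigma ,
$$
which is $\kappa^4\ge\sigma/25$.

Return to the original program and suppose it has no strictly complementary solution. Then $d\ge1$. If some exponent lies outside $\{0,\frac12,1\}$, Lemma 3.4(ii) gives $\sigma\ge7/4$, so $\kappa^4\ge7/100>1/16$. Otherwise Lemma 3.4(iii), applied to the embedded path, gives $16r\kappa^4>rd\ge r$. In both cases $\kappa>1/2$.

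Finally, the paths in Example 4.1 are block diagonal with blocks of order at most two. Applying the construction of Lemma 2.1 within the block diagonal matrices makes them central paths of second-order cone programs. For $d=1$, (16) gives $16\kappa^4=1+1/(2k)$, so $\kappa\to1/2$ as $k\to\infty$. □

## 6 Conclusions

For strictly feasible SDP pairs, the curvature integral is either bounded near the optimum or grows logarithmically with slope at least $2^{1/4}/3$. The fourth power of the slope lies between constant multiples of $\log(1+\sigma)$ and $\sigma^2$, and both orders occur. For second-order cone programs, the lower bound becomes linear in $\sigma$.

Two constants remain undetermined for SDP. The infimum of the positive slopes lies in $[2^{1/4}/3,\,1/2]$, and the best asymptotic coefficient of $\log\sigma$ lies in $[1/(10\pi^2),\,1/(3\pi^2)]$. Our statements for a fixed opening assume exact correctors. For general instances, we do not bound how small $\nu$ must be before the limiting slope appears.
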